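# Learning Strict Width Two Branching Programs by Variable Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the theorem of Bshouty, Tamon and Wilson [BTW96] that strict width two branching programs are properly PAC learnable under any distribution, in polynomial time and from $O(\frac1\epsilon(n^2+\log\frac1\delta))$ examples. The proof is one induction on the number of variables, carried out on the programs themselves. Its only outside tools are Gaussian elimination and the union bound.

## 1 Introduction

The difficulty of learning a branching program depends sharply on its width. Polynomial size programs of width five capture $NC^1$ [B89], so they are hard to learn under cryptographic assumptions [KV89]. Width two already suffices to express DNF formulae when the number of sinks is unrestricted. A width two program is called *strict* if it has just one accepting sink and one rejecting sink. Borodin, Dolev, Fich and Paul [BDFP86] studied this class, written $\mathcal{SW}_2$, and characterized it by closure properties.

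Ergün, Kumar and Rubinfeld [ERR95] learned the strict programs that read their variables once in a fixed order, with a proper algorithm for the uniform distribution. Bshouty, Tamon and Wilson [BTW96, BTW98] then proved that all of $\mathcal{SW}_2$ is properly learnable under any distribution. Later work treats query learning of width two programs with a bounded number of sinks [BBTV96], of width two OBDDs [N00], and of programs over monoids [GT09].

The simplest earlier proof that we know is the one in [BTW96]. It has four stages.

1. Starting from the characterization in [BDFP86], a structural induction and a double induction identify $\mathcal{SW}_2$ with a class of decision lists having parities at the leaves.
2. A reduction with about $n^2$ new variables replaces two-variable tests by one-variable tests.
3. Rivest's covering argument [R87] learns the resulting lists, which gives a sample bound of order $n^4$.
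4. An argument about affine dependence among the tests shortens the lists and lowers this to $n^2$.

Our proof instead removes one variable in each round. The learner finds an equation $x_i=c$, with $c$ a constant or a literal of another variable, such that the examples satisfying it have affine labels. On every other example $x_i$ equals the negation of $c$. Substituting this into the target leaves a program on $n-1$ variables, so the learner can recurse.

This one substitution shows that the learner never gets stuck, that it stops after $n$ rounds, and that it has only $2^{O(n^2)}$ possible outputs. Stages 2 and 4 disappear, and the substitution replaces the covering argument of stage 3. In place of stage 1, including the result it quotes, we need two direct observations about programs (Lemmas 1 and 2).

Several ingredients come from earlier work. The search for a test on which the labels are affine is the adaptation of Rivest's method made in [BTW96]. Lemma 1 corresponds to the first node of their decision list; see also [GMRTV12, Section 6.3] for the read-once case. The two operations used in Lemma 2 are essentially those of [BDFP86], and we claim no novelty for the structure of $\mathcal{SW}_2$ or for the quadratic bound on program length. Substitution is a familiar tool in lower bounds (see [AW11] for algebraic programs of width two), and recursion on restricted samples is used for decision trees in [EH89]. The final count is Occam's razor [BEHW87]. Our contribution is the shorter proof obtained by organizing the learner around substitution.

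Section 2 fixes notation, Section 3 proves the two observations, and Section 4 gives the algorithm and the theorem.

## 2 Preliminaries

Arithmetic on bits is over $GF(2)$. An *atom* is one of the functions $0$, $1$, $x_i$, $x_i+1$. An *affine function* is a sum of atoms. On $n$ variables there are $2^{n+1}$ affine functions, each a sum of at most $n+1$ atoms. A *cut* is a pair $(x_i,c)$, where $c$ is an atom not involving $x_i$. There are $2n^2$ cuts.

A *strict width two branching program* is a digraph arranged in levels of at most two nodes, with each edge going from one level to the next. The first level is the source. As in [BTW96], the last level consists of the only two sinks, labelled $0$ and $1$. Every other node reads a variable and has either a single outgoing edge or one edge for each value of that variable. The output is the label of the sink reached from the source. Variables may be read any number of times, and the two nodes of a level may read different variables.

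We write such a program as a list of its levels. Number the nodes within each level by $0$ and $1$, numbering the sinks by their labels. For each non-sink node, the number of the next node visited is an atom. A level with two nodes is therefore described by a pair of atoms $(a,b)$, and we describe a level with one node by $(a,a)$. So the program becomes a sequence of *steps*

$$(a_1,b_1),\dots,(a_L,b_L),\qquad L\ge1,\quad a_1=b_1,$$

acting on one bit $s$, the number of the current node. The step $(a,b)$ sets $s$ to $a$ if $s=0$ and to $b$ if $s=1$. That is,

$$s\ \leftarrow\ (a+b)\,s+a. \tag{1}$$

The initial value of $s$ is irrelevant, and the final value is the output.

Conversely, every such sequence describes a strict width two branching program: take a source for the first step, two nodes for each further step, and two sinks. From now on a *program* means such a sequence. We allow $n=0$, in which case all atoms are constants.

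An algorithm *properly PAC learns* $\mathcal{SW}_2$ if the following holds for every target $f\in\mathcal{SW}_2$, every distribution $D$ on $\{0,1\}^n$, and all $\epsilon,\delta\in(0,1)$. Given independent examples $(x,f(x))$ with $x$ drawn from $D$, it outputs a program $h$ in polynomial time, and with probability at least $1-\delta$ the *error* $\Pr_{x\sim D}[h(x)\ne f(x)]$ is at most $\epsilon$.

## 3 A Recursive Description of $\mathcal{SW}_2$

Call a step of the form $(a,a+1)$ a *shift*. By (1), it adds $a$ to $s$. We first show that every program is affine on one side of some cut.

**Lemma 1** *For every program $f$ on $n\ge1$ variables there are a cut $(x_i,c)$ and an affine function $\ell$ such that $f(x)=\ell(x)$ whenever $x_i=c(x)$.*

**Proof** Let $(a_t,b_t)$ be the last step that is not a shift. There is one, since $a_1=b_1$. On an input with $a_t(x)=b_t(x)$, this step sets $s$ to $a_t(x)$, and each later step $j$ adds $a_j(x)$. On all such inputs, therefore, $f$ agrees with

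$$\ell=a_t+a_{t+1}+\dots+a_L .$$

If $a_t+b_t$ is identically $0$, this covers every input and any cut will do. It is not identically $1$, because step $t$ is not a shift. Otherwise it is a nonconstant sum of two atoms, and so equals $x_i+c$ for some cut $(x_i,c)$. ■

In the other direction, any program can be overwritten by an affine function on one side of a cut.

**Lemma 2** *Let $g$ be a program, $(x_i,c)$ a cut and $\ell$ an affine function, all on $n$ variables. By appending at most $2n+3$ steps to $g$ we obtain a program that agrees with $\ell$ where $x_i=c(x)$ and with $g$ elsewhere.*

**Proof** Any affine function can be added to $s$ by at most $n+1$ shifts. After running $g$, add $\ell$, perform the step $(x_i,c)$, and add $x_i+\ell$. By (1), the result is

$$(x_i+c)(g+\ell)+\ell ,$$

which is $\ell$ where $x_i+c=0$ and $g$ where $x_i+c=1$. ■

## 4 Properly PAC Learning $\mathcal{SW}_2$

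The learner applies the following procedure to its sample.

**Algorithm** $\mathrm{Fit}(S)$, for a set $S$ of labelled examples on $n$ variables.

1. If $n=0$, return the one-step program $(y,y)$, where $y$ is the label of an example in $S$, or $0$ if $S$ is empty.
2. Find a cut $(x_i,c)$ and an affine function $\ell$ such that $\ell(x)=y$ for all $(x,y)\in S$ with $x_i=c(x)$. For each cut this is a linear system in the $n+1$ coefficients of $\ell$, so try every cut using Gaussian elimination.
3. Let $S'$ consist of the examples with $x_i\ne c(x)$, with the coordinate $x_i$ deleted. Compute $g=\mathrm{Fit}(S')$, a program on the other $n-1$ variables.
4. Regard $g$ as a program on all $n$ variables, and return the program that Lemma 2 builds from $g$, $(x_i,c)$ and $\ell$.

The cut found in line 2 need not occur in the target, and its linear system may even be empty. The next lemma shows that any choice works.

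**Lemma 3** *If some program $f$ agrees with all of $S$, then $\mathrm{Fit}(S)$ returns a program that agrees with all of $S$.*

**Proof** We use induction on $n$. If $n=0$, then $f$ is constant and line 1 is correct.

Let $n\ge1$. By Lemma 1, line 2 succeeds. Whichever cut it selects, the examples kept in line 3 satisfy $x_i=c(x)+1$. Substitute $c+1$ for $x_i$ in every step of $f$. Atoms remain atoms, so the result is a program on the other $n-1$ variables, and it agrees with $S'$. By induction, $g$ agrees with $S'$.

Thus $g$ is correct on the examples with $x_i\ne c(x)$, and $\ell$ is correct on the rest. By Lemma 2, the returned program is correct on all of them. ■

The theorem of [BTW96] now follows by counting the possible outputs.

**Theorem 4** *Under any distribution, $\mathcal{SW}_2$ is properly PAC learnable from*

$$m=O\!\left(\frac1\epsilon\Big(n^2+\log\frac1\delta\Big)\right)$$

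*examples. The learner runs in time $O(mn^5)$ and outputs a program of length $O(n^2)$, whatever the length of the target.*

**Proof** Let $n\ge1$. An output of Fit is determined by one cut and one affine function for each of the $n$ rounds, together with the bit chosen in line 1. So all outputs lie in a fixed set, independent of the sample, of at most

$$N=2\,\big(2n^2\cdot2^{n+1}\big)^n=2^{O(n^2)}$$

programs. Draw $m=\lceil\frac1\epsilon\ln\frac N\delta\rceil$ examples and run Fit. A fixed program of error greater than $\epsilon$ agrees with all the examples with probability at most $(1-\epsilon)^m\le\delta/N$. By the union bound, with probability at least $1-\delta$ no such program in the set agrees with them all. The output does agree with them all, by Lemma 3, so in that event its error is at most $\epsilon$.

Each of the $n$ rounds solves at most $2n^2$ linear systems, in time $O(mn^2)$ apiece, and appends at most $2n+3$ steps. This gives the bounds on time and length. ■

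## References

- [AW11] Eric Allender and Fengming Wang. On the Power of Algebraic Branching Programs of Width Two. ECCC Report TR11-083, 2011.
- [B89] David Barrington. Bounded-Width Polynomial-Size Branching Programs Recognize Exactly Those Languages in $NC^1$. *JCSS*, 38:150–164, 1989.
- [BBTV96] Francesco Bergadano, Nader H. Bshouty, Christino Tamon and Stefano Varricchio. On Learning Branching Programs and Small Depth Circuits. ECCC Report TR96-009, 1996.
- [BDFP86] Allan Borodin, Danny Dolev, Faith Fich and Wolfgang Paul. Bounds for Width Two Branching Programs. *SIAM Journal on Computing*, 15(2):549–560, 1986.
- [BEHW87] Anselm Blumer, Andrzej Ehrenfeucht, David Haussler and Manfred K. Warmuth. Occam's Razor. *Information Processing Letters*, 24:377–380, 1987.
- [BTW96] Nader H. Bshouty, Christino Tamon and David K. Wilson. On Learning Width Two Branching Programs (Extended Abstract). In *Proceedings of the 9th Annual Conference on Computational Learning Theory*, 1996.
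- [BTW98] Nader H. Bshouty, Christino Tamon and David K. Wilson. On Learning Width Two Branching Programs. *Information Processing Letters*, 65:217–222, 1998.
- [EH89] Andrzej Ehrenfeucht and David Haussler. Learning Decision Trees from Random Examples. *Information and Computation*, 82:231–246, 1989.
- [ERR95] Funda Ergün, S. Ravi Kumar and Ronitt Rubinfeld. On Learning Bounded-Width Branching Programs. In *Proceedings of the 8th Annual Conference on Computational Learning Theory*, pages 361–368, 1995.
- [GMRTV12] Parikshit Gopalan, Raghu Meka, Omer Reingold, Luca Trevisan and Salil Vadhan. Better Pseudorandom Generators from Milder Pseudorandom Restrictions. arXiv:1210.0049, 2012.
- [GT09] Ricard Gavaldà and Denis Thérien. An Algebraic Perspective on Boolean Function Learning. In *Proceedings of the International Conference on Algorithmic Learning Theory*, 2009.
- [KV89] Michael Kearns and Leslie Valiant. Cryptographic Limitations on Learning Boolean Formulae and Finite Automata. In *Proceedings of the ACM Symposium on Theory of Computing*, pages 433–444, 1989.
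- [N00] Atsuyoshi Nakamura. Query Learning of Bounded-Width OBDDs. *Theoretical Computer Science*, 241:83–114, 2000.
- [R87] Ronald L. Rivest. Learning Decision Lists. *Machine Learning*, 2:229–246, 1987.
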